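\documentclass{article}
\usepackage{fullpage}
\usepackage[authoryear,sort]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\bm{1}}
\newcommand{\xb}{\overline{\bm{x}}}
\newcommand{\vb}{\overline{\bm{v}}}
\newcommand{\gb}{\overline{\nabla}f}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Convergence Proof for Learning over Unreliable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu et al.\ showed that SGD with model averaging keeps its nonconvex convergence
rate when every message is lost independently with probability $p$. We give a
self-contained proof of their theorem in about a page. It rests on one number:
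the largest root-mean-square spread of the models over the whole run. At the
iteration where this maximum is attained, the triangle inequality bounds it in
terms of itself, so there is no consensus recursion to set up or to solve. The
same number controls both errors that packet drops add to the usual SGD descent
step. The resulting bound implies the original one term by term, holds for
larger learning rates, and reduces to the minibatch SGD bound at $p=0$.
Separately, we compute the two network constants of the theorem in closed form.
\end{abstract}

\section{Introduction}

Data-parallel training normally waits until every message has been delivered.
\citet{yu2019} asked what happens if lost messages are ignored instead. In their
Reliable Parameter Server (RPS) algorithm, each of $n$ workers takes a local SGD
step, and the models are then averaged block by block in two steps.
\begin{enumerate}
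\item \textbf{Reduce-Scatter.} The owner of a block averages the copies of that
block which reach it.
\item \textbf{All-Gather.} The owner broadcasts the result. A worker that misses
the broadcast keeps its own copy.
\end{enumerate}
Their main theorem gives this algorithm the $O(1/\sqrt{nT})$ rate of minibatch
SGD on smooth nonconvex problems.

Packet drops cause two errors. The workers disagree, so gradients are evaluated
at the wrong points. The mixing matrices are not doubly stochastic, so
communication also moves the mean model. The original proof expands the iterates
into products of random matrices, estimates a weighted double sum over time, and
uses a further lemma for the movement of the mean. Later analyses of related
algorithms replace the expansion by a recursion for the squared disagreement.

We need neither the expansion nor the recursion. Let $m$ be the largest
root-mean-square spread of the models just before communication, over all $T$
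iterations. Communication multiplies the spread by a constant $\sqrt\beta<1$. At
the iteration that attains $m$, therefore,
\[
m\;\le\;\sqrt\beta\,m+\gamma\cdot(\text{spread of the stochastic gradients}),
\]
where $\gamma$ is the learning rate. The squared spread of the gradients is at
most $\sigma^2+2\zeta^2+2\beta L^2m^2$, where $\sigma$, $\zeta$ and $L$ measure
noise, heterogeneity and smoothness. This bounds $m$. The two errors above have
second moments at most $\beta L^2m^2$ and $\alpha_2m^2$, for a second network
constant $\alpha_2$, and the standard descent step finishes the proof.

\paragraph{Organization}
Section~\ref{sec:related} compares this argument with earlier ones.
Sections~\ref{sec:setup} and~\ref{sec:alg} define the problem and the algorithm,
Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion}
concludes. Proofs are in the supplement. The whole proof of the main theorem is
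Section~\ref{app:main} together with the symmetry argument of
Lemma~\ref{lem:sym}. It uses no lemma of \citet{yu2019}.

\section{Related Work}\label{sec:related}

\paragraph{Centralized and decentralized training}
Our descent step is that of \citet{ghadimi2013}, applied to the mean model as in
\citet{lian2017} and \citet{yu2019}. \citet{koloskova2020} analyze a large family
of decentralized methods through a recursion for the squared consensus error.
Their mixing matrices are symmetric and doubly stochastic, which excludes RPS.
\citet{nadiradze2021} isolate a time-uniform bound on disagreement as a
sufficient condition for convergence.

\paragraph{Mixing that preserves the mean only in expectation}
The closest earlier argument, and the simplest we know for this kind of mixing,
is the analysis of Epidemic Learning by \citet{devos2023}. It has three parts: a
mixing lemma, time-uniform bounds on model and gradient disagreement, and a
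descent lemma in which the movement of the mean is an extra variance.
\citet{mosaic2026} carry that analysis over to fragmented models, and
\citet{neighbors2026} adapt it to dropped links. \citet[Proposition~A.6]{feng2026}
also prove a time-uniform consensus bound under partial delivery.

We keep the three-part outline, which is not ours, and simplify its main step.
The recursive method squares the update, splits it by Young's inequality with a
weight tuned to the contraction factor, restricts $\gamma$ so that the perturbed
recursion still contracts, solves the recursion, and substitutes the solution
back to bound the gradient disagreement. Lemma~\ref{lem:key} replaces these steps
by one triangle inequality at one iteration. It has no auxiliary parameter, and
its learning-rate condition says only that the final denominator is positive.
Because it measures the spread \emph{before} communication, it bounds the
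movement of the mean as well, with no second estimate.

\paragraph{Unsquared norms and maxima over time}
Both devices are classical. \citet{yuan2016} bound unsquared consensus errors for
deterministic decentralized gradient descent. \citet{larsson2025} use
root-mean-square errors and Minkowski's inequality for strongly convex problems,
including random link failures. Bounding a maximum over time by itself is the
small-gain argument, which \citet{nedic2017} use for gradient tracking. Our
contribution is to combine these devices into a short proof of the RPS theorem
that loses nothing in the constants.

\section{Problem Setup}\label{sec:setup}

There are $n\ge2$ workers, and the goal is to minimize
\[
f(\bm x)=\frac1n\sum_{i=1}^nf_i(\bm x),\qquad
f_i(\bm x)=\E_{\xi\sim\mathcal D_i}F_i(\bm x;\xi),\qquad \bm x\in\mathbb R^d .
\]
As usual, $f^*:=\inf f$ is finite and
$\E_{\xi\sim\mathcal D_i}\nabla F_i(\bm x;\xi)=\nabla f_i(\bm x)$. Samples are
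independent across workers and iterations.

\paragraph{Unreliable network connection}
Each message between two distinct workers is lost with probability $p\in[0,1)$,
independently of everything else. A worker never loses its own data. We write
$q=1-p$.

\paragraph{Definitions and notations}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ is the Frobenius norm.
\item $\one\in\mathbb R^n$ is the all-ones vector, $I$ is the $n\times n$
identity, and $A=\one\one^\top/n$.
\item $\bm x_t^{(i)}$ is the model of worker $i$ at iteration $t$, and
$X_t=(\bm x_t^{(1)},\dots,\bm x_t^{(n)})\in\mathbb R^{d\times n}$.
\item $\xb_t=\frac1n\sum_i\bm x_t^{(i)}$ and
$\gb(X_t)=\frac1n\sum_i\nabla f_i(\bm x_t^{(i)})$.
\end{itemize}

\section{Algorithm}\label{sec:alg}

\subsection{The RPS Algorithm}

We recall the algorithm of \citet{yu2019}. The coordinates are divided into $n$
fixed blocks. At iteration $t$, worker $i$ draws $\xi_t^{(i)}\sim\mathcal D_i$
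and computes
\[
\bm v_t^{(i)}=\bm x_t^{(i)}-\gamma\nabla F_i(\bm x_t^{(i)};\xi_t^{(i)}),
\qquad\gamma>0 .
\]
A fresh uniformly random permutation assigns an owner to each block. Consider a
block with owner $b$. Let $R\ni b$ be the set of workers whose copy reaches $b$,
and let $B\ni b$ be the set of workers that receive the broadcast of $b$. In this
block, $\bm x_{t+1}^{(i)}$ equals $|R|^{-1}\sum_{k\in R}\bm v_t^{(k)}$ if
$i\in B$, and equals $\bm v_t^{(i)}$ otherwise.

\subsection{RPS From a Global Viewpoint}

Let $V_t=(\bm v_t^{(1)},\dots,\bm v_t^{(n)})$. Communication multiplies each row
of $V_t$ on the right by the random $n\times n$ matrix $W$ of its block. Column
$i$ of $W$ is the uniform probability vector on $R$ if $i\in B$, and is the $i$th
unit vector otherwise. This matrix is independent of $V_t$ and of the past, and
its law is the same for all blocks and iterations. Matrices of different blocks
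need not be independent.

\paragraph{The properties of $W$}
By symmetry (Lemma~\ref{lem:sym}), there are constants
$0\le\alpha_2\le\alpha_1<1$ such that
\begin{equation}\label{eq:W}
\begin{gathered}
\one^\top W=\one^\top,\qquad \E[W]\one=\one,\\
\E[WW^\top]=\alpha_1I+(1-\alpha_1)A,\qquad
\E[WAW^\top]=\alpha_2I+(1-\alpha_2)A .
\end{gathered}
\end{equation}
These are the constants of \citet{yu2019}. Following them, we put
$\beta=\alpha_1-\alpha_2\in[0,1)$.

\section{Theoretical Guarantees and Discussion}\label{sec:theory}

The assumptions are those of the original theorem.

\begin{assumption}\label{ass}
For all $i$, $\bm x$ and $\bm y$:
\begin{enumerate}
\item \textbf{Lipschitz gradients:}
$\|\nabla f_i(\bm x)-\nabla f_i(\bm y)\|\le L\|\bm x-\bm y\|$.
\item \textbf{Bounded variance:}
$\E_{\xi\sim\mathcal D_i}\|\nabla F_i(\bm x;\xi)-\nabla f_i(\bm x)\|^2\le\sigma^2$
and $\frac1n\sum_k\|\nabla f_k(\bm x)-\nabla f(\bm x)\|^2\le\zeta^2$.
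\item \textbf{Common start:} $X_1=0$.
\end{enumerate}
\end{assumption}

Write $\Delta=f(\bm 0)-f^*$.

\begin{theorem}[Convergence of RPS]\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that
$2\beta L^2\gamma^2<(1-\sqrt\beta)^2$. Then, for every $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\Big(\E\|\nabla f(\xb_t)\|^2+(1-L\gamma)\E\|\gb(X_t)\|^2\Big)
\le\frac{2\Delta}{\gamma T}+\frac{\gamma L\sigma^2}{n}
+\frac{(\alpha_2L\gamma+\beta L^2\gamma^2)(\sigma^2+2\zeta^2)}
{(1-\sqrt\beta)^2-2\beta L^2\gamma^2}.
\end{equation}
\end{theorem}

The learning rate chosen by \citet{yu2019} gives the following rate.

\begin{corollary}\label{cor}
Suppose that Assumption~\ref{ass} holds, and let $\gamma=(1-\sqrt\beta)/M$ with
$M=6L+3(\sigma+\zeta)\sqrt{\alpha_2T}+\sigma\sqrt{T/n}$. Then
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(\xb_t)\|^2\lesssim
\frac{\sigma+(\sigma+\zeta)\sqrt{n\alpha_2}}{(1-\sqrt\beta)\sqrt{nT}}
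+\frac1{(1-\sqrt\beta)T}
+\frac{\beta n(\sigma^2+\zeta^2)}{(1+n\alpha_2)\sigma^2T+n\alpha_2\zeta^2T},
\]
where the hidden constant depends only on $L$ and $\Delta$, and $0/0$ is read as
$0$.
\end{corollary}

The next result is not needed for Theorem~\ref{thm:main} or
Corollary~\ref{cor}. It makes their dependence on $p$ and $n$ explicit, and
replaces the case-by-case estimates in Section~D of \citet{yu2019}.

\begin{proposition}\label{prop}
Let $\kappa=(p+p^2+\dots+p^{n-1})/(n-1)$. Then
\[
\alpha_1=1-\frac{(1-\kappa)(1+(n-1)q)}n,\qquad
\alpha_2=\frac{\kappa q(2+(n-2)q)}n+\frac{(1-\kappa)p(1+(n-2)q)}{n^2}.
\]
In particular, $\beta\le\alpha_1\le1-q^2\le2p$ and $\alpha_2\le5pq/n$.
\end{proposition}

\begin{itemize}
\item (\textbf{The original theorem follows}) Theorem~1 of \citet{yu2019} assumes
$6L^2\gamma^2<(1-\sqrt\beta)^2$. After substituting their constant $C_1$, it
bounds the left side of \eqref{eq:main} by
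\[
\frac{2\Delta}{\gamma T}+\frac{\gamma L\sigma^2}n
+4\alpha_2L\gamma(\sigma^2+3\zeta^2)
+\frac{(2\alpha_2L\gamma+L^2\gamma^2+12\alpha_2L^3\gamma^3)(\sigma^2+3\zeta^2)}
{(1-\sqrt\beta)^2-6L^2\gamma^2}.
\]
Since $\beta<1$, their hypothesis implies ours. The last fraction in
\eqref{eq:main} has a numerator no larger than theirs and a denominator no
smaller, and their third term is not needed.\footnote{Their printed statement
omits a $\nabla$ in the definition of $\nabla f(\xb_t)$ and the factor $1/n$ in
that of $\gb(X_t)$. We use the definitions that their proof uses. Without the
factor $1/n$, the inequality fails for large $n$ already when $T=1$ and
$p=\sigma=\zeta=0$.}

\item (\textbf{Reliable networks}) For $p=0$ we have $\alpha_2=\beta=0$. The last
term of \eqref{eq:main} vanishes, leaving the minibatch SGD bound.

\item (\textbf{Linear speedup}) Proposition~\ref{prop} gives
$1-\sqrt\beta\ge q^2/2$ and $n\alpha_2\le5pq$. The leading term of
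Corollary~\ref{cor} is therefore
$O\big((\sigma+\sqrt{pq}\,\zeta)/(q^2\sqrt{nT})\big)$ for every $p<1$.

\item (\textbf{The $1/T$ term}) The corollary in \citet{yu2019} has $1/T$ where
ours has $1/((1-\sqrt\beta)T)$. For fixed $p$ these have the same order. The
factor cannot be removed uniformly in $p$ at this learning rate. Indeed, if
$\sigma=\zeta=0$ and $f=\frac L2\|\bm x-\bm x^*\|^2$, then RPS is gradient
descent, and
$\sum_{t\ge1}\|\nabla f(\xb_t)\|^2\ge\Delta/\gamma=6L\Delta/(1-\sqrt\beta)$.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}

The convergence of RPS follows from the ordinary SGD descent step and a bound on
one number, the largest spread of the models before communication. That bound is
a single use of the triangle inequality. The network enters only through
\eqref{eq:W}, so the same proof covers any blockwise averaging rule whose
stochastic matrices are drawn afresh at each iteration and satisfy these
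identities.

\newpage
\appendix
\begin{center}{\Large\bf Supplemental Materials}\end{center}

\section{Notations}

For a random $d\times n$ matrix $Y$ with columns $\bm y^{(i)}$ and column mean
$\overline{\bm y}$, define the \emph{spread} $s(Y)\ge0$ by
\[
s(Y)^2=\frac1n\sum_{i=1}^n\E\|\bm y^{(i)}-\overline{\bm y}\|^2
=\frac1n\E\|Y(I-A)\|_F^2 .
\]
This is the $L^2$ norm of an orthogonal projection of $Y$. Hence $s$ satisfies
the triangle inequality, and $s(Y)^2\le\frac1n\E\|Y\|_F^2$.

Let $G_t$ be the matrix of stochastic gradients, so that $V_t=X_t-\gamma G_t$,
and let $\vb_t$ be the column mean of $V_t$. All iterates have finite second
moments, because the gradients grow at most linearly, the noise has bounded
variance, and the entries of $W$ lie in $[0,1]$. So every expectation below is
finite.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The quantity to control is
\[
m=\max_{1\le t\le T}s(V_t).
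\]

\subsection{Bounding the Spread}

\begin{lemma}\label{lem:round}
Given everything that precedes the communication at iteration $t$, the vector
$\xb_{t+1}-\vb_t$ has mean zero. Moreover,
\[
\E\|\xb_{t+1}-\vb_t\|^2=\alpha_2\,s(V_t)^2,\qquad
s(X_{t+1})^2=\beta\,s(V_t)^2 .
\]
\end{lemma}

\begin{proof}
Condition as stated, and write a row of $V_t$ as $c\one^\top+u$ with $u\one=0$.
The same row of $X_{t+1}$ is $c\one^\top+uW$, so its mean has moved by
$uW\one/n$. Since $uA=0$, \eqref{eq:W} gives
\[
\E[uW\one]=0,\qquad
\E(uW\one/n)^2=\alpha_2\|u\|^2/n,\qquad
\E\|uW(I-A)\|^2=(\alpha_1-\alpha_2)\|u\|^2 .
\]
Sum over the rows and take expectations.
\end{proof}

\begin{lemma}\label{lem:key}
Under the hypotheses of Theorem~\ref{thm:main},
$\displaystyle m^2\le\frac{\gamma^2(\sigma^2+2\zeta^2)}{(1-\sqrt\beta)^2-2\beta L^2\gamma^2}$.
\end{lemma}

\begin{proof}
Let $t\le T$. Lemma~\ref{lem:round} and $X_1=0$ give $s(X_t)\le\sqrt\beta\,m$.
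Write $G_t=N_t+H_t+D_t$, where the $i$th columns of the three matrices are,
respectively,
\[
\nabla F_i(\bm x_t^{(i)};\xi_t^{(i)})-\nabla f_i(\bm x_t^{(i)}),\qquad
\nabla f_i(\xb_t),\qquad
\nabla f_i(\bm x_t^{(i)})-\nabla f_i(\xb_t).
\]
By Assumption~\ref{ass}, $s(N_t)\le\sigma$, $s(H_t)\le\zeta$, and
\begin{equation}\label{eq:D}
s(D_t)^2\le\tfrac1n\E\|D_t\|_F^2\le L^2s(X_t)^2\le\beta L^2m^2 .
\end{equation}
Given $X_t$, the matrix $N_t$ has mean zero and $H_t+D_t$ is fixed. Therefore
\[
s(G_t)^2=s(N_t)^2+s(H_t+D_t)^2\le\sigma^2+2\zeta^2+2\beta L^2m^2 .
\]
Now choose $t$ with $s(V_t)=m$. The triangle inequality gives
$m\le\sqrt\beta\,m+\gamma s(G_t)$, so
\[
(1-\sqrt\beta)^2m^2\le\gamma^2\big(\sigma^2+2\zeta^2+2\beta L^2m^2\big).
\]
Solve for $m^2$.
\end{proof}

\subsection{The Descent Step}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t\le T$ and put $\bm h_t=\gb(X_t)$. Then
\[
\xb_{t+1}-\xb_t=-\gamma\bm h_t-\gamma N_t\one/n+(\xb_{t+1}-\vb_t).
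\]
The second term has mean zero given $X_t$. Its second moment is at most
$\gamma^2\sigma^2/n$, because the workers sample independently. By
Lemma~\ref{lem:round}, the third term has mean zero given $X_t$ and the samples,
and its second moment is at most $\alpha_2m^2$. The three terms are thus
orthogonal in $L^2$, and the $L$-smoothness of $f$ yields
\[
\E f(\xb_{t+1})\le\E f(\xb_t)-\gamma\E\langle\nabla f(\xb_t),\bm h_t\rangle
+\frac L2\Big(\gamma^2\E\|\bm h_t\|^2+\frac{\gamma^2\sigma^2}n+\alpha_2m^2\Big).
\]
The difference $\bm h_t-\nabla f(\xb_t)$ is the column mean of $D_t$. By
\eqref{eq:D}, its second moment is at most $\beta L^2m^2$, that is,
\[
2\E\langle\nabla f(\xb_t),\bm h_t\rangle\ge
\E\|\nabla f(\xb_t)\|^2+\E\|\bm h_t\|^2-\beta L^2m^2 .
\]
Combining the last two displays gives
\[
\E\|\nabla f(\xb_t)\|^2+(1-L\gamma)\E\|\bm h_t\|^2\le
\frac2\gamma\E\big[f(\xb_t)-f(\xb_{t+1})\big]+\frac{\gamma L\sigma^2}n
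+\Big(\frac{\alpha_2L}\gamma+\beta L^2\Big)m^2 .
\]
Average over $t=1,\dots,T$, use $f(\xb_{T+1})\ge f^*$, and insert
Lemma~\ref{lem:key}. This is \eqref{eq:main}.
\end{proof}

\section{Proof of Corollary~\ref{cor}}

\begin{proof}
Since $M\ge6L$, we have $1-L\gamma\ge0$, and the last denominator in
\eqref{eq:main} is at least $(1-\sqrt\beta)^2/2$. Theorem~\ref{thm:main}
therefore gives
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(\xb_t)\|^2\le
\frac{2\Delta M}{(1-\sqrt\beta)T}+\frac{L\sigma^2}{nM}
+\frac{4L\alpha_2(\sigma+\zeta)^2}{(1-\sqrt\beta)M}
+\frac{4\beta L^2(\sigma^2+\zeta^2)}{M^2}.
\]
Expand $M$ in the first term. In the other three use, respectively,
\[
M\ge\sigma\sqrt{T/n},\qquad
M\ge3(\sigma+\zeta)\sqrt{\alpha_2T},\qquad
M^2\ge\frac Tn\big((1+n\alpha_2)\sigma^2+n\alpha_2\zeta^2\big).\qedhere
\]
\end{proof}

\section{Properties of the Mixing Matrix $W$}

\subsection{Symmetry}

\begin{lemma}\label{lem:sym}
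The identities \eqref{eq:W} hold with $0\le\alpha_2\le\alpha_1<1$.
\end{lemma}

\begin{proof}
The columns of $W$ are probability vectors, so $\one^\top W=\one^\top$.
Relabeling the workers does not change the law of $W$. Each of $\E W$,
$\E[WW^\top]$ and $\E[WAW^\top]$ therefore has the form $aI+a'A$. The entries of
each sum to $n$, so $a+a'=1$. This proves \eqref{eq:W}. From
$0\preceq A\preceq I$ we get $0\le\alpha_2\le\alpha_1$. Finally,
$\|W\|_F^2\le n$ always, and $\|W\|_F^2=1$ when no message is lost. Hence
$1+(n-1)\alpha_1=\Tr\E[WW^\top]<n$.
\end{proof}

\subsection{Exact Values}

\begin{proof}[Proof of Proposition~\ref{prop}]
Fix a row vector $u$ with $\sum_iu_i=0$ and $\sum_iu_i^2=n$. Let $y=uW$, and let
$\overline y$ be the mean of its entries. By \eqref{eq:W},
$\alpha_1=\E\|y\|^2/n$ and $\alpha_2=\E\overline y^2$. Write $u_S$ for the mean
of $u$ over a set $S$, and let $K=|B|$. Since $y_i=u_R$ on $B$ and $y_i=u_i$
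elsewhere,
\begin{equation}\label{eq:y}
\|y\|^2=Ku_R^2+\sum_{i\notin B}u_i^2,\qquad
\overline y=\frac Kn(u_R-u_B).
\end{equation}

The owner $b$ is uniform, and $R$ and $B$ are independent given $b$. For
$S\in\{R,B\}$, the size $|S|$ is independent of $b$ and has law
$1+\mathrm{Bin}(n-1,q)$. Given $b$ and $|S|$, the other members of $S$ are a
uniform sample without replacement. With $c(k)=\frac{n-k}{k(n-1)}$, it follows
that
\[
\E\big[u_S\bigm|b,\ |S|=k\big]=c(k)u_b,\qquad
\E\big[u_S^2\bigm||S|=k\big]=c(k).
\]
The binomial identity $\E[1/|R|]=(1-p^n)/(nq)$ gives $\E c(|R|)=\kappa$. As $K$
is independent of $(b,R)$ and $\E u_b^2=1$, we obtain
\[
\E[u_R^2\mid K]=\kappa,\qquad
\E[u_B^2\mid K]=c(K),\qquad
\E[u_Ru_B\mid K]=\kappa\,c(K).
\]
Given $K$, the set $B$ is uniform, so $\sum_{i\notin B}u_i^2$ has conditional
mean $n-K$. Substituting in \eqref{eq:y} gives $\alpha_1=1-(1-\kappa)\E K/n$ and
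\[
n^2\alpha_2=\E\big[K^2\big(\kappa+c(K)-2\kappa c(K)\big)\big]
=\frac{\kappa n\,\E[K(K-1)]+(1-\kappa)\E[K(n-K)]}{n-1}.
\]
The stated formulas now follow from the binomial moments
\begin{gather*}
\E K=1+(n-1)q,\qquad \E[K(K-1)]=(n-1)q(2+(n-2)q),\\
\E[K(n-K)]=(n-1)p(1+(n-2)q).
\end{gather*}

For the inequalities, $\kappa\le p$ and $\E K\ge nq$ give $\alpha_1\le1-q^2$.
Also $(n-1)q\kappa=p-p^n\le p$ and $1-\kappa\le1-p^{n-1}\le(n-1)q$. Thus
$\kappa(2+(n-2)q)\le3p$ and $(1-\kappa)(1+(n-2)q)\le2nq$, so
$\alpha_2\le5pq/n$.
\end{proof}

\end{document}
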